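# On the Degree of Common Lyapunov Polynomials for Interval Plants under Fixed-Order Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex design methods for interval plants often certify stability by a common quadratic Lyapunov function, and a polynomial of higher degree is a standard remedy when this fails. This paper determines how that degree grows with the plant order $n$ when each non-leading denominator coefficient and each numerator coefficient has a fixed percentage tolerance, and the controller order is bounded. The closed loop is realized in controllable canonical form, and the Lyapunov function is independent of the uncertain parameters. For large $n$, the degree is at least $e^{cn}$ for *every* nominal plant and *every* robustly stabilizing controller, where $c>0$ depends only on the tolerance and the controller order. Conversely, for each tolerance below 100%, some loops have a common Lyapunov polynomial of degree $e^{O(n)}$. In particular, there are loops that remain stable under arbitrary variations of ±99%, although a common Lyapunov polynomial for ±1% must have exponential degree.

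## I. Introduction

Parametric uncertainty is commonly specified as a percentage of each nominal coefficient. A plant of order $n$ then has up to $4^n$ extreme models, and much work has gone into avoiding their enumeration. Ma, Zhu, Tomizuka and Lee [1] design fixed-order controllers using a single linear matrix inequality (LMI) for robust stability. They state this condition as necessary and sufficient, test it on a second-order plant with deviations of ±20%, and point to its advantage when there are many parameters. Relaxations of this kind lose only a constant factor against the corresponding vertex LMIs [2]. Both tests, however, require a common quadratic Lyapunov function.

Polynomials of higher degree reduce this conservatism [3], and every compact family of linear systems that is exponentially stable under arbitrary switching has a common Lyapunov polynomial [4], [5]. In discrete time, degree $O(n)$ suffices when the joint spectral radius is below one by a fixed amount [6]. It is therefore natural to ask whether a moderate degree lets the approach of [1] keep its ±20% at high order, at least for a favorable plant.

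Known lower bounds do not settle this question. Mason, Boscain and Chitour [7] proved that the degree is unbounded for planar switched systems. Ahmadi and Jungers [8] treated discrete time, and [8] and [9] also cover piecewise-defined functions. Their explicit examples are special systems that approach the stability boundary. For nonlinear vector fields, a bound exponential in a ratio of rate constants was recently given in [10]. All these results show that *some* systems are hard to certify. They leave room for a designer to choose an easy one.

This paper shows that no easy choice exists. For a fixed tolerance and a fixed controller order, every robustly stable loop of large order, in the realization used in [1], requires exponential degree (Theorem 5). Exponential degree is also sufficient for suitable loops (Theorem 6). The lower bound assumes no homogeneity, convexity or sum-of-squares structure, and no proximity to instability. The exact base of the exponential is not determined.

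The proof has two parts. Trajectories passing through successively faster time scales show that a Lyapunov polynomial of subexponential degree is very close to one of low degree in the fastest variables. A random sum of sinusoids then rules out such a polynomial.

Section II formulates the problem and collects known tools. Section III derives a normal form for the closed loop. Section IV proves the degree bounds, Section V gives examples, and Section VI concludes.

**Notations:** The imaginary unit is $\mathrm j$, and $\mathrm D$ is the time derivative. The coefficient of $s^i$ in $f$ is $[s^i]f$. Coordinates are numbered from $0$, $\mathbf e_i$ is a unit vector, and $\Pi_j$ sets all coordinates after the $j$th to zero. Further, $\|f\|_S=\sup_S|f|$, and $\operatorname{Box}(R)$ is the set of real $z$ with $|z_i|\le R_i$ for all $i$. Sums of sets are Minkowski sums. *Constants* are positive and depend only on the tolerance $r$ and the controller order $m$. The constants $c$ and $C$ may change between occurrences.

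## II. Preliminaries

### A. Problem statement

Fix $r\in(0,1)$. The plant is $P=b_\delta/a_\delta$, where

$$a_\delta(s)=s^n+\sum_{i<n}a_i(1+r\delta_{ai})s^i,\qquad b_\delta(s)=\sum_{i<n}b_i(1+r\delta_{bi})s^i,$$

and $\delta_{ai},\delta_{bi}\in[-1,1]$. The nominal coefficients are arbitrary real numbers. The controller is $K=y/x$, where $x$ and $y$ are real polynomials, $x$ is monic of degree $m$, and $\deg y\le m$. The characteristic polynomial

$$p_\delta=a_\delta x+b_\delta y$$

is monic of degree $N=n+m$. Its nominal value is written $p=\sum_{i=0}^Np_is^i$. The loop is *robustly stable* if every $p_\delta$ is Hurwitz.

Let $A_\delta$ be the companion matrix of the equation $p_\delta(\mathrm D)\eta=0$, with state $\xi=(\eta,\dots,\eta^{(N-1)})$. The objects of study are real polynomials $V$ such that

$$\nabla V(\xi)^TA_\delta\,\xi\le0\qquad\text{for all }\xi\text{ and }\delta.\tag{1}$$

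Such a $V$ is a *common Lyapunov polynomial* if it is positive definite and (1) is strict for $\xi\ne0$. Its existence implies robust stability. The objective is to estimate $d(n,m,r)$, the least degree of a common Lyapunov polynomial over all plants of order $n$ and all controllers of order at most $m$.

**Remark 1.** The stability LMI in [1, Theorem 3] yields one matrix $P_s>0$ that satisfies the strict positive real inequality for every $p_\delta/d_c$, where $d_c$ is a monic central polynomial. These functions have controllable canonical realizations $(A,B,C_\delta,1)$, and $A-BC_\delta=A_\delta$ up to the ordering of the states. Evaluating the inequality at the input $-C_\delta\xi$ shows that $\xi^TP_s\xi$ is a common Lyapunov polynomial.

### B. Known lemmas

**Lemma 1.** (a) [11] A monic real Hurwitz polynomial has positive coefficients, and $p_ip_{i+3}\le p_{i+1}p_{i+2}$.

(b) [12] If $g$ is a holomorphic self-map of the open right half-plane that is real on the positive axis, then $|\arg g(s)|\le|\arg s|$.

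**Lemma 2** (Markov, Wilhelmsen [13]). Let $f$ be a real polynomial of degree at most $d$. On an interval $I$ of half-length $a$, $\|f'\|_I\le d^2\|f\|_I/a$. On a convex body $S$ of minimal width $a$, in any dimension, $\|\partial_if\|_S\le4d^2\|f\|_S/a$.

**Lemma 3** (Bernstein's lemma and the two-constants theorem [14]). Let $0<a<1$.

(a) A polynomial of degree at most $d$ that is bounded by $1$ on $[-a,a]$ is bounded by $(3/a)^d$ on the unit disc.

(b) There is $\beta\in(0,1)$, depending only on $a$, with the following property. Suppose that $\psi$ is subharmonic on $\mathbb C$, that $\psi\le M_0$ on $[-a,a]$, and that $\psi\le M_1$ on $|\zeta|\le2$, where $M_0\le M_1$. Then $\psi\le\beta M_0+(1-\beta)M_1$ on $|\zeta|\le1$.

**Lemma 4.** Let $f$ be a real function of $M$ independent uniform phases.

(a) [15] If $f$ is a trigonometric polynomial whose frequency vectors have $\ell_1$ norm at most $h$, then $\|f\|_{L^4}\le3^{h/2}\|f\|_{L^2}$. By Hölder's inequality, $\|f\|_{L^2}\le3^h\,\mathbb E|f|$.

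(b) [16] If changing one phase changes $f$ by at most $a$, then $\mathbb P(f\le\mathbb Ef-t)\le\exp(-2t^2/(Ma^2))$ for $t>0$.

## III. Closed-loop characterization via frequency separation

In this section and in Section IV-A, the loop is robustly stable and $n$ exceeds a sufficiently large constant.

Theorem 1 shows that robust stability forces the time scales of the loop to be geometrically separated. Its proof reads a Hurwitz polynomial as a probability generating function, a device also used in [17]. A *direction* is one of the polynomials $ra_is^ix$ or $rb_is^iy$ with $i<n$. A *block* is a set $\{(\nu-1)(2m+2),\dots,\nu(2m+2)-1\}$ contained in $\{0,\dots,n-1\}$, where $\nu\ge1$.

**Theorem 1.** There are constants $q>1$ and $\alpha\le1$, and weights $w_i\ge p_i$ for $0\le i\le N$, with the following properties.

(i) The ratios $\omega_i=w_i/w_{i+1}$ satisfy $\omega_{i+1}\ge q^2\omega_i$.

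(ii) Each block supports a direction $f$ with $\max_i|[s^i]f|/w_i\ge\alpha$.

**Proof of Theorem 1:** *Step 1: Size of the directions.* Let $f$ be a direction and $G=f/p$. Since $p+tf$ is Hurwitz for $-1\le t\le1$, the function $(1+G)/(1-G)$ is holomorphic and omits $(-\infty,0]$ in the right half-plane. Lemma 1(b), applied to its principal square root, shows that it has nonnegative real part for $|\arg s|\le\pi/4$. Hence

$$|f(s)|\le|p(s)|\qquad\text{for }|\arg s|\le\pi/4.\tag{2}$$

For $k<n$, the number $rp_k$ is the sum of the $k$th coefficients of at most $2m+2$ directions. Thus some direction $f_k$ satisfies $|[s^k]f_k|\ge rp_k/(2m+2)$. It is supported on $m+1$ consecutive indices that include $k$.

*Step 2: A log-concave majorant.* Put $\hat p_0=p_0$, $\hat p_N=p_N$, and $\hat p_i=\max\{p_i,\sqrt{p_{i-1}p_{i+1}}\}$ otherwise. Call $i$ a *contact* if $\hat p_i=p_i$. By Lemma 1(a), at least one of any two consecutive indices is a contact, and $u_i=\sqrt{p_i/p_{i+2}}$ is nondecreasing.

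Comparing the entries of the two maxima shows that $\hat\omega_i=\hat p_i/\hat p_{i+1}$ satisfies $u_{i-1}\le\hat\omega_i\le u_i$, wherever these bounds are defined. Therefore $\hat\omega_i$ is nondecreasing.

*Step 3: Concentration.* Let $k<n$ be a contact and put $\rho=\hat\omega_k$. The probabilities $p_i\rho^i/p(\rho)$ attain their maximum $\mu$ at $i=k$. If $\sigma^2$ is the variance of this distribution, Chebyshev's inequality gives $\mu\ge c/(1+\sigma)$.

The real linear and quadratic factors of $p$ have positive coefficients. The distribution is therefore that of a sum of independent variables with values in $\{0,1,2\}$. For one summand $Z$, an independent copy $Z'$, and $\phi\in[\pi/8,\pi/4]$,

$$|\mathbb Ee^{\mathrm j\phi Z}|^2=\mathbb E\cos\big(\phi(Z-Z')\big)\le1-c\operatorname{Var}Z.$$

Multiplying these bounds gives $|p(\rho e^{\mathrm j\phi})|\le e^{-c\sigma^2}p(\rho)$.

By equivalence of norms on polynomials of degree at most $m$, some $\phi$ in the same interval satisfies $|f_k(\rho e^{\mathrm j\phi})|\ge cp_k\rho^k$. Now (2) yields

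$$c/(1+\sigma)\le\mu\le Ce^{-c\sigma^2}.$$

Thus $\sigma\le C$ and $\mu\ge c$. With the arithmetic-geometric mean inequality, this gives

$$\sum_i\hat p_i\rho^i\le2p(\rho)\le C\hat p_k\rho^k.\tag{3}$$

*Step 4: The weights.* The terms of the sum in (3) are nonincreasing for $i\ge k$. Hence there is a constant integer $L$ such that $\prod_{i=k}^{k+L-1}\hat\omega_k/\hat\omega_i\le1/2$ whenever $k+L\le N$. Some $i$ with $k<i<k+L$ then satisfies

$$\ln(\hat\omega_i/\hat\omega_{i-1})\ge(\ln2)/L^2.$$

Call every index satisfying this inequality a *corner*, and include $0$ and $N$ among the corners. Consecutive corners are at most $L+m+1$ apart.

Between consecutive corners $u<v$, put $\psi(i)=(i-u)(v-i)$. Then $0\le\psi\le C$. The second difference of $\psi$ is $-2$ away from the corners and is at most $C$ at interior corners. Set $w_i=\hat p_iq^{\psi(i)}$. If the constant $q>1$ is close enough to $1$, every second difference of $\ln w_i$ is at most $-2\ln q$. This proves (i).

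One of the two middle indices of a block is a contact $k$. The direction $f_k$ is supported in that block, and $w_k\le Cp_k$. This proves (ii). ∎

Introduce the coordinates $z_i=w_i\eta^{(i)}$ for $0\le i\le N$. They satisfy

$$\dot z_i=\omega_iz_{i+1},\qquad 0\le i<N.\tag{4}$$

Write $p(\mathrm D)\eta=\ell_0(z)$. The coefficients of the linear form $\ell_0$ lie in $(0,1]$. For the direction $f$ chosen in block $\nu$, write $f(\mathrm D)\eta=\alpha_\nu\ell_\nu(z)$, where the largest modulus of a coefficient of $\ell_\nu$ is $1$ and $\alpha_\nu\ge\alpha$. Let $i_\nu$ be an index at which this modulus is attained. Define

$$F(z)=\alpha\sum_{\nu\ge1}|\ell_\nu(z)|-|\ell_0(z)|.$$

The function $F$ is positively homogeneous and $2$-Lipschitz for $\|\cdot\|_1$.

Regard $V$ as a polynomial in $z\in\mathbb R^{N+1}$ that does not depend on $z_N$, and put

$$H_i=\omega_i\partial_iV,\qquad W=-\sum_{i<N}z_{i+1}H_i.$$

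Then $\dot V=-W$ along every solution of (4). Different blocks use different uncertain parameters. Hence, if $F(z)\ge0$, these parameters can be chosen so that $p_\delta(\mathrm D)\eta=0$ holds at $z$. Condition (1) therefore implies

$$F(z)\ge0\ \Longrightarrow\ W(z)\ge0.\tag{5}$$

Next, sums of sinusoidal solutions of (4) are compared with coordinate boxes. Put $\omega_N=q^2\omega_{N-1}$. For $0\le j\le N$, define $S_j(\phi)\in\mathbb R^{N+1}$ by

$$S_j(\phi)_i=\frac{w_i\omega_j^i}{w_j\omega_j^j}\cos(\phi+i\pi/2).$$

The curve $S_j(\phi+\omega_jt)$ solves (4). The filled ellipse $\mathcal E_j=\{\rho S_j(\phi):0\le\rho\le1,\ \phi\in\mathbb R\}$ is convex and symmetric.

**Theorem 2.** The entries satisfy $|S_j(\phi)_i|\le Cq^{-|i-j|}$, and

$$\mathbf e_i=\sum_j\lambda_{ji}S_j(-j\pi/2),\qquad|\lambda_{ji}|\le Cq^{-|i-j|}.\tag{6}$$

Consequently, there is a constant $c_0\le1$ such that every positive sequence with $R_i\le q^{|i-j|/2}R_j$ for all $i,j$ satisfies

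$$c_0\operatorname{Box}(R)\subset\sum_jR_j\mathcal E_j\subset C\operatorname{Box}(R).\tag{7}$$

**Proof of Theorem 2:** The amplitude of $S_j(\phi)_i$ is $\prod_{l=j}^{i-1}\omega_j/\omega_l$ for $i\ge j$ and $\prod_{l=i}^{j-1}\omega_l/\omega_j$ for $i<j$. This gives the first bound.

For (6), restrict all indices to the parity class of $i$. The vector $S_j(-j\pi/2)$ is supported on this class, and its $l$th entry is $(w_l/w_j)t_j^{(l-j)/2}$, where $t_j=-\omega_j^2$. Lagrange interpolation at the nodes $t_j$ gives the identity in (6) with

$$\lambda_{ji}=\frac{w_j}{w_i}\,t_j^{\lfloor j/2\rfloor}\,[t^{\lfloor i/2\rfloor}]\prod_{l\ne j}\frac{t-t_l}{t_j-t_l}.$$

Put $c_*=\prod_{h=1}^\infty(1-q^{-4h})>0$. The denominator of the product has modulus at least $c_*^2|t_j|^{\lfloor j/2\rfloor}\prod_{l>j}|t_l|$. The required coefficient of its numerator is an elementary symmetric function of the $|t_l|$ with $l\ne j$. It is at most $1/c_*$ times its largest term, which omits the $\lfloor i/2\rfloor$ smallest of these numbers. With $l$ running over the parity class, it follows that

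$$|\lambda_{ji}|\le C\prod_{i\le l<j}\frac{\omega_l}{\omega_{l+1}}\quad(i\le j),\qquad|\lambda_{ji}|\le C\prod_{j\le l<i}\frac{\omega_l\omega_{l+1}}{\omega_{l+2}^2}\quad(i>j).$$

Both bounds are at most $Cq^{-|i-j|}$. The inclusions (7) follow by summing geometric series. ∎

## IV. Degree characterization with polynomial growth estimates

### A. Lower bound

Let $V$ be a nonconstant polynomial of degree $d$ that satisfies (1). Several constants are fixed first.

Take a standard Gevrey cutoff $\varphi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$, equals $1$ near $0$, and satisfies $\|\varphi^{(l)}\|_\infty\le C^{l+1}(l!)^2$. Put

$$\theta=\tfrac15\min\{1,\sqrt q-1\},\qquad C_1=2+\frac{q+1}{q-1}+4\sum_{l\ge0}\|\varphi^{(l)}\|_\infty\theta^{-l}q^{-l(l-1)}<\infty.$$

Choose an integer $M$ with $\alpha M/2\ge2C_1+1$, and let $j_0=(M+2)(2m+2)$. Then choose $\Gamma\in(1,\sqrt q]$ with $\Gamma^{j_0}\le2$.

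Let $g=\sum_\nu\pm\Gamma^{i_\nu}\mathbf e_{i_\nu}$, where each sign is chosen so that the new contribution to $\ell_0$ opposes the preceding partial sum. Then $|\ell_0(\Pi_jg)|\le\Gamma^j$. For $j_0\le j\le N$, the interval $[j-j_0,j]$ contains $M$ blocks, and each of them has $|\ell_\nu(\Pi_jg)|\ge\Gamma^j/2$. Hence

$$F(\Pi_jg)\ge2C_1\Gamma^j,\qquad j_0\le j\le N.\tag{8}$$

Finally, define

$$\gamma=\Gamma^{1/8},\qquad\varepsilon_k=(\gamma/\Gamma)^k,\qquad\mathcal B=\sum_j\gamma^j\mathcal E_j,\qquad\mathcal D=\{z\in\mathbb C^{N+1}:|z_i|\le\Gamma^i\},$$

and write $H=\max_{i<N}|H_i|$.

The polydisc $\mathcal D$ is much longer than $\mathcal B$ in the fast coordinates. Theorem 3 shows that $H$ is nevertheless controlled on real boxes of this shape near every point of $\mathcal B$.

**Theorem 3.** There is a constant integer $k_0$ with the following property. For every $z^*\in\mathcal B$ and $0\le k\le N-1-k_0$, there is a real $z'\in z^*+C\varepsilon_k\mathcal D$ such that

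$$H(z)\le(2Nd^2)^N\|H\|_{\mathcal B}\qquad\text{for all real }z\in z'+c\,\varepsilon_k\mathcal D.$$

**Proof of Theorem 3:** *Step 1: A sequence of boxes.* Write $z^*=\sum_j\gamma^j\zeta_j$ with $\zeta_j\in\mathcal E_j$. Put

$$R_j=\min\{\gamma^j,\varepsilon_k\Gamma^j\},\qquad z^\circ=\sum_j(\gamma^j-R_j)\zeta_j.$$

Only indices $j<k$ contribute to $z^\circ$. Theorem 2 gives

$$z^*-z^\circ\in C\varepsilon_k\mathcal D,\qquad z^\circ+c_0\operatorname{Box}(R)\subset\mathcal B,\qquad\|z^\circ\|_1\le C\gamma^k.\tag{9}$$

Let $\tau=c_0\varepsilon_{k+k_0}/3$ and $\sigma_j=\tau\Gamma^j$. Since $\sigma_{k+k_0}=c_0\gamma^{k+k_0}/3$, a large constant $k_0\ge j_0$ ensures that $\|z^\circ\|_1\le\sigma_{k+k_0}$.

Set $z'=z^\circ+\tau g$. For $k+k_0\le j\le N-1$, let $Q_j$ be the real box defined by

$$|z_i-z'_i|\le(1-1/\Gamma)\sigma_i+q^{i-j}\sigma_j\quad(i\le j),\qquad z_i=0\quad(i>j).$$

Every $z\in Q_j$ satisfies

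$$\|z\|_\infty\le4\sigma_j,\qquad\|z-\tau\Pi_jg\|_1\le\Big(2+\frac q{q-1}\Big)\sigma_j.\tag{10}$$

The first box lies in $\mathcal B$. Indeed, let $z\in Q_{k+k_0}$. For $i\le k+k_0$, one has $|z_i-z_i^\circ|\le3\sigma_i\le c_0R_i$. For larger $i$, one has $|z_i-z_i^\circ|\le\|z^\circ\|_1\le c_0\gamma^i=c_0R_i$. So (9) applies.

*Step 2: An admissible trajectory through each point.* Let $j>k+k_0$, $z\in Q_j$ and $T=\theta/\omega_j$. Define a solution of (4) on $[-T,T]$ by prescribing

$$z_j(t)=z_j\,\varphi(t/T).$$

The higher coordinates are obtained by differentiation. The lower ones are obtained by integration from their given values at $t=0$. Then $z(0)=z$, and the coordinates with index at least $j$ vanish at $t=\pm T$. The higher coordinates satisfy

$$|z_{j+l}(t)|\le4\sigma_j\|\varphi^{(l)}\|_\infty\theta^{-l}q^{-l(l-1)}.\tag{11}$$

For $i<j$, descending induction gives $|z_i(t)|\le5\sigma_j$ together with

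$$|z_i(t)-z_i|\le5\sigma_j\omega_iT\le5\theta q^{i-j}\sigma_j.\tag{12}$$

The $i$th half-side of $Q_{j-1}$ exceeds that of $Q_j$ by $(q/\Gamma-1)q^{i-j}\sigma_j$, which is at least $5\theta q^{i-j}\sigma_j$. Thus $z(T)$, $z(-T)$ and $\Pi_{j-1}z$ all lie in $Q_{j-1}$.

By (10)–(12), $\|z(t)-\tau\Pi_jg\|_1\le C_1\sigma_j$. Inequality (8) and the Lipschitz bound then give $F(z(t))\ge0$. By (5),

$$V(z(T))\le V(z)\le V(z(-T)).\tag{13}$$

*Step 3: Passing between boxes.* Let $M_j=\max_{i\le j}\|H_i\|_{Q_j}$. The mean value theorem in $Q_{j-1}$ and (12) give

$$|V(z(\pm T))-V(\Pi_{j-1}z)|\le\sum_{i<j}\frac{M_{j-1}}{\omega_i}\,5\sigma_j\omega_iT\le\frac{N\sigma_jM_{j-1}}{\omega_j}.$$

By (13), the polynomial $U=V-V\circ\Pi_{j-1}$ obeys the same bound throughout $Q_j$. The $i$th half-side of $Q_j$ is at least $q^{i-j}\sigma_j$. For $i\le j$, Lemma 2 therefore yields

$$\|\omega_i\partial_iU\|_{Q_j}\le Nd^2\,\frac{\omega_i}{\omega_j}\,q^{j-i}M_{j-1}\le Nd^2M_{j-1}.$$

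Hence $M_j\le2Nd^2M_{j-1}$, and so $M_{N-1}\le(2Nd^2)^N\|H\|_{\mathcal B}$. Since $H$ does not depend on $z_N$, this bound holds at every real point of $z'+(1-1/\Gamma)\tau\mathcal D$. The ratio $\tau/\varepsilon_k$ is a constant, which completes the proof. ∎

The next result extends this estimate to a complex neighborhood of all of $\mathcal B$. It iterates the two-constants theorem over scales, as is customary in proofs of Hölder continuity for Green functions.

**Theorem 4.** There is a constant $c_1$ such that, if $d\le e^{c_1N}$, then $\|W\|_{\mathcal B}>0$ and

$$\|W\|_{\mathcal B+\varepsilon_{\lfloor N/2\rfloor}\mathcal D}\le(CNd)^{4N}\|W\|_{\mathcal B}.$$

**Proof of Theorem 4:** Since $V$ is nonconstant and $\mathcal B$ has interior, $\|H\|_{\mathcal B}>0$. Put

$$H_*=(2Nd^2)^N\|H\|_{\mathcal B},\qquad\Psi_k=\max\big\{0,\ \ln(\|H\|_{\mathcal B+\varepsilon_k\mathcal D}/H_*)\big\}.$$

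The sequence $\Psi_k$ is nonincreasing. The set $\mathcal B$ contains $[-c_0,c_0]^{N+1}$, and every $z\in\mathcal B+\mathcal D$ has $\|z\|_\infty\le C\Gamma^N$. Applying Lemma 3(a) in each variable to $H_i(\zeta_1\operatorname{Re}z+\zeta_2\operatorname{Im}z)$ gives $\Psi_0\le CNd$.

Now let $k_1\le k\le N-1-k_0$, where $k_1$ is a large constant integer, and let $z\in z^*+\varepsilon_k\mathcal D$ with $z^*\in\mathcal B$. Take $z'$ from Theorem 3 and write $z=z'+u+\mathrm jv$, with real $u,v\in C\varepsilon_k\mathcal D$. The function

$$\psi(\zeta_1,\zeta_2)=\ln\big(H(z'+\zeta_1u+\zeta_2v)/H_*\big)$$

is subharmonic in each variable, allowing the value $-\infty$. By Theorem 3, $\psi\le0$ on $[-c,c]^2$. For $|\zeta_1|,|\zeta_2|\le2$, the argument of $H$ lies in $\mathcal B+C\varepsilon_k\mathcal D\subset\mathcal B+\varepsilon_{k-k_1}\mathcal D$, so $\psi\le\Psi_{k-k_1}$.

Lemma 3(b) first gives $\psi(1,\zeta_2)\le(1-\beta)\Psi_{k-k_1}$ for $\zeta_2\in[-c,c]$. A second application gives $\psi(1,\mathrm j)\le(1-\beta^2)\Psi_{k-k_1}$. Therefore

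$$\Psi_k\le(1-\beta^2)\Psi_{k-k_1}.$$

Iteration shows that, for a small enough $c_1$,

$$\Psi_{\lfloor N/2\rfloor}\le CNd\,e^{-cN}\le1.\tag{14}$$

It remains to compare $H$ with $W$ on $\mathcal B$. Differentiating the definition of $W$ gives

$$H_i=-\partial_{i+1}W-\sum_{l<N}z_{l+1}\partial_{i+1}H_l.$$

The sum vanishes for $i=N-1$. For $l\le i<N-1$, substitute $\partial_{i+1}H_l=(\omega_l/\omega_{i+1})\partial_lH_{i+1}$.

By (7) and Lemma 2, $|z_l|\le C\gamma^l$ on $\mathcal B$, and $\|\partial_lf\|_{\mathcal B}\le Cd^2\gamma^{-l}\|f\|_{\mathcal B}$ whenever $\deg f\le d$. The numbers $\mu_i=\gamma^i\|H_i\|_{\mathcal B}$ consequently satisfy

$$\mu_i\le CNd^2\max\{\|W\|_{\mathcal B},\mu_{i+1},\dots,\mu_{N-1}\}.$$

Thus $\|H\|_{\mathcal B}\le(CNd^2)^N\|W\|_{\mathcal B}$. The theorem follows from this bound, (14), and the inequality $|W|\le CN\Gamma^NH$ on $\mathcal B+\mathcal D$. ∎

The main result can now be proved.

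**Theorem 5.** For every $r\in(0,1)$ and $m\ge0$, there are $c>0$ and $n_0$ with the following property. Let any plant of order $n\ge n_0$ with tolerance $r$ be robustly stabilized by any controller of order at most $m$. Then every nonconstant polynomial $V$ satisfying (1) has degree at least $e^{cn}$.

**Proof of Theorem 5:** It suffices to treat each controller order separately. One may assume $d\le e^{c_1N}$ and normalize $\|W\|_{\mathcal B}=1$.

*Step 1: A stationary solution.* Let $\sum_j\gamma^j\rho_jS_j(\phi_j^*)$ maximize $|W|$ on $\mathcal B$. With independent uniform phases $\phi_j$ and $\phi'_j$, define

$$X=\sum_j\gamma^j\rho_jS_j(\phi_j),\qquad Y=\gamma^N\sum_{j\ge3N/4}S_j(\phi'_j).$$

The trigonometric polynomial $W(X)$ attains modulus $1$. It has at most $(2d+1)^{N+1}$ nonzero Fourier coefficients, each bounded by $\mathbb E|W(X)|$. Hence

$$\mathbb E|W(X)|\ge(2d+1)^{-N-1}.\tag{15}$$

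For real $\lambda$, advancing the phases by $\omega_jt$ turns $X+\lambda Y$ into a solution of (4) whose distribution does not depend on $t$. Differentiating the expectation of $V$ gives

$$\mathbb EW(X+\lambda Y)=0.\tag{16}$$

*Step 2: The solution is admissible with high probability.* By (6),

$$1=|\ell_\nu(\mathbf e_{i_\nu})|\le C\sum_jq^{-|i_\nu-j|}\,|\ell_\nu(S_j(-j\pi/2))|.$$

The last factors are bounded by a constant. Thus one of them, with $|j-i_\nu|\le C$, is at least $c$. If this $j$ is at least $3N/4$, conditioning on $\phi'_j$ and applying Jensen's inequality gives $\mathbb E|\ell_\nu(Y)|\ge c\gamma^N$. This holds for at least $cN$ blocks.

In contrast, $\gamma^{-N}\ell_0(Y)$ is a sum of independent centered variables bounded by $C$. Hence $\mathbb E|\ell_0(Y)|\le C\sqrt N\gamma^N$, and so $\mathbb EF(Y)\ge cN\gamma^N$.

Changing one phase changes $F(Y)$ by at most $C\gamma^N$. By Lemma 4(b), the event $\Omega=\{F(Y)<\frac12\mathbb EF(Y)\}$ has probability at most $e^{-cN}$. Since $\|X\|_1\le C\gamma^N$, outside $\Omega$ one has

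$$F(X+\lambda Y)\ge\lambda F(Y)-2\|X\|_1\ge0\qquad(\lambda\ge1).$$

By (5), the negative part of $W(X+\lambda Y)$ vanishes outside $\Omega$. Together with (16), this gives

$$\mathbb E|W(X+\lambda Y)|\le2\,\mathbb E\big[|W(X+\lambda Y)|\mathbf 1_\Omega\big]\qquad(\lambda\ge1).\tag{17}$$

*Step 3: Reduction to low degree.* For $j\ge3N/4$, one has $\varepsilon_{\lfloor N/2\rfloor}\Gamma^j\ge\gamma^{2N}$. By (7), $\lambda Y\in\varepsilon_{\lfloor N/2\rfloor}\mathcal D$ for all complex $\lambda$ with $|\lambda|\le c\gamma^N$. On this disc, Theorem 4 gives $|W(X+\lambda Y)|\le(CNd)^{4N}$.

Let $h=\lfloor c_2N\rfloor$, where the constant $c_2<1$ is so small that $3^h\,\mathbb P(\Omega)^{1/2}\le1/4$. Let $W_\lambda$ be the Taylor polynomial of degree $h$ of $\lambda\mapsto W(X+\lambda Y)$ at $0$. For $1\le\lambda\le h+1$, Cauchy's estimates give

$$|W(X+\lambda Y)-W_\lambda|\le\Delta:=2(CNd)^{4N}(CN\gamma^{-N})^{h+1}.\tag{18}$$

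*Step 4: Comparison of the bounds.* For fixed $X$, $W_\lambda$ has degree at most $h$ in $Y$. Lemma 4(a) therefore applies to it as a function of the phases $\phi'_j$. The event $\Omega$ is independent of $X$, so the Cauchy–Schwarz inequality, applied conditionally on $X$, gives

$$\mathbb E\big[|W_\lambda|\mathbf 1_\Omega\big]\le\tfrac14\mathbb E|W_\lambda|.$$

By (17) and (18), $\mathbb E|W_\lambda|\le\frac12\mathbb E|W_\lambda|+3\Delta$. Thus $\mathbb E|W_\lambda|\le6\Delta$ for $1\le\lambda\le h+1$.

The $(h+1)$th finite difference of $W_\lambda$ in $\lambda$ vanishes, so

$$W(X)=W_0=\sum_{\lambda=1}^{h+1}(-1)^{\lambda-1}\binom{h+1}{\lambda}W_\lambda.$$

It follows that $\mathbb E|W(X)|\le6\cdot2^{h+1}\Delta$. Comparison with (15) yields $\gamma^{N(h+1)}\le(CNd)^{7N}$. Therefore

$$d\ge\frac{\gamma^{c_2N/7}}{CN},$$

which is at least $e^{cn}$ for a smaller constant $c$ and all large $n$. ∎

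### B. Upper bound

The construction below uses widely separated real roots. Their stability under time variation belongs to Levin's nonoscillation theory [18], and the replacement of a polyhedral function by a sum of powers goes back to [4], [5]. The point here is the explicit degree.

**Theorem 6.** Let $n\ge2$, $r\in(0,1)$ and $\kappa=(1+r)/(1-r)$. For every even $d>\kappa^n\ln(n\kappa)$, there is a plant of order $n$ with all $a_i,b_i>0$ whose loop with $K=1$ has a homogeneous common Lyapunov polynomial of degree $d$. In suitable linear coordinates $v$, the norm $\|v\|_\infty$ is also nonincreasing for every $\delta$.

**Proof of Theorem 6:** Choose $\rho>\kappa$ with $d>\rho^n\ln(n\rho)$. For large $L$, let $p$ be the monic multiple of $\sum_{i=0}^n\rho^iL^{-i(i-1)/2}s^i$, and take $a_i=b_i=p_i/2$ for $i<n$. Up to a common factor, the closed-loop polynomials are

$$\tilde p(s)=\sum_{i=0}^n\vartheta_i\rho^iL^{-i(i-1)/2}s^i,\qquad|\vartheta_i-1|\le r,\quad\vartheta_n=1.$$

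Put $\pi_k(s)=\prod_{i=0}^{k-1}(1+s/L^i)$ and expand

$$\tilde p=\rho^nL^{1-n}s\,\pi_{n-1}+\sum_{k<n}\chi_k\pi_k.$$

As $L\to\infty$, $[s^i]\pi_k=L^{-i(i-1)/2}(1+o(1))$ for $i\le k$. After rescaling, the triangular equations for the $\chi_k$ converge to $\sum_{k\ge i}\chi_k=\rho^i\vartheta_i$. Uniformly in $\vartheta$,

$$\chi_{n-1}\to\rho^{n-1}\vartheta_{n-1},\qquad\chi_k\to\rho^k(\vartheta_k-\rho\vartheta_{k+1})<0\quad(k<n-1).$$

Evaluation at $s=0$ gives $\sum_k\chi_k=\vartheta_0$ exactly. Since $\rho>\kappa$, one can fix $L$ so large that the following hold for all $\vartheta$:

- $\chi_k<0$ for $k<n-1$;
- $\vartheta_0/\chi_{n-1}\ge\rho^{-n}$;
- $\lambda=\chi_{n-1}\rho^{-n}L^{n-1}$ lies in a fixed interval $[\lambda_0,\rho\lambda_0]$ with $\lambda_0>0$.

In the coordinates $v_k=\pi_k(\mathrm D)\eta$, the loop becomes

$$\dot v_k=L^k(v_{k+1}-v_k)\quad(k<n-1),\qquad\dot v_{n-1}=\lambda(\bar v-v_{n-1}),$$

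where $\bar v=-\sum_{k<n-1}\chi_kv_k/\chi_{n-1}$ satisfies $|\bar v|\le(1-\rho^{-n})\|v\|_\infty$. Hence $\|v\|_\infty$ is nonincreasing. Define

$$V=\sum_{k<n-1}(k+1)L^{-k}v_k^d+n\lambda_0^{-1}v_{n-1}^d.\tag{19}$$

The convexity inequality $d\,u^{d-1}(u'-u)\le(u')^d-u^d$ and a telescoping sum give

$$\dot V\le-\sum_{k<n}v_k^d+n\frac{\lambda}{\lambda_0}\bar v^{\,d}\le-\big(1-n\rho\,e^{-d\rho^{-n}}\big)\|v\|_\infty^d.\tag{20}$$

This is negative for $v\ne0$. ∎

Theorems 5 and 6 answer the question of Section II-A. For fixed $r$ and $m$, and all large $n$,

$$e^{cn}\le d(n,m,r)\le\kappa^n\ln(n\kappa)+2.$$

**Remark 2.** By Remark 1 and Theorem 5, the stability LMI of [1] is infeasible at sufficiently large $n$ for every plant, every controller of order at most $m$ and every central polynomial. The loops of Theorem 6 are robustly stable, so that LMI is not a necessary condition. A search over all forms of sufficient degree would involve $e^{\Omega(n^2)}$ coefficients, more than the number of vertices it was meant to avoid.

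**Remark 3.** Some restriction on the controller order is essential. Take the nominal plant $1/s^n$, and define a controller of order $n-1$ by $s^nx+y=p=\prod_{k=0}^{2n-2}(s+L^k)$. As $L\to\infty$, the coefficients of $y$ are asymptotic to those of $\prod_{k\le n-2}(s+L^k)\prod_{k\ge n-1}L^k$. Since $p(|\omega|)\le2^n|p(\mathrm j\omega)|$, it follows that $\|y/p\|_\infty\to1$. Once $r\|y/p\|_\infty<1$, the bounded real lemma supplies a common quadratic Lyapunov function.

**Remark 4.** Theorem 5 concerns parameter-independent polynomials in the companion realization, or in any fixed linear transformation of it. It does not restrict parameter-dependent Lyapunov functions or parameter-dependent changes of coordinates. The constants $c$ and $n_0$ have not been optimized, and the bound is asymptotic.

## V. Illustrative example

Consider the nominal plant

$$P(s)=\frac{2500s^2+125000s+62500}{s^3+2500s^2+125000s+62500},$$

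with $K=1$ and the tolerance of ±20% used in [1]. This is the construction of Theorem 6 with $n=3$, $\rho=2$ and $L=100$. The coordinates are

$$v_0=\eta,\qquad v_1=\eta+\dot\eta,\qquad v_2=\eta+1.01\dot\eta+0.01\ddot\eta.$$

Matching coefficients gives

$$\chi_2=4\vartheta_2-0.0808,\qquad\chi_1=2\vartheta_1-0.0008-1.01\chi_2,\qquad\chi_0=\vartheta_0-\chi_1-\chi_2.$$

For $\vartheta_i\in[0.8,1.2]$, both $\chi_0$ and $\chi_1$ are negative. Moreover, $\lambda\in[3899,5899]$ and $|\bar v|\le0.831\|v\|_\infty$. Since $3(5899/3899)(0.831)^{10}<0.72$, the first inequality in (20) shows that

$$V=v_0^{10}+\frac{v_1^{10}}{50}+\frac{3v_2^{10}}{3899}$$

is a common Lyapunov polynomial. Degree ten is not claimed to be minimal here.

For high orders, apply Theorem 6 with $r=0.99$. The resulting loops are exponentially stable when the coefficients vary arbitrarily in time within ±99%, and they have an invariant parallelotope with only $2n$ facets. Now keep the same nominal plants and reduce the tolerance to ±1%. By Theorem 5, every common Lyapunov polynomial still has degree at least $e^{cn}$ for large $n$. Replacing $K=1$ by another controller of bounded order changes only the constants.

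## VI. Conclusion

For interval plants with a fixed percentage tolerance below 100% and controllers of bounded order, the least degree of a common Lyapunov polynomial in controllable canonical form is $2^{\Theta(n)}$. The lower bound holds for every nominal plant and every robustly stabilizing controller, including loops that have a large tolerance margin and a simple polyhedral certificate. The exact exponential rate remains open, as does the growth of controller order needed for a polynomial degree to suffice.
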